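# Partitioning the Hypercube When the Number of Processors Is Not a Power of Two

Claude

*Autonomous unpublished manuscript*

**Abstract**

When a computation with hypercube structure is divided among $2^l$ processors, subcubes give every processor the least communication possible for its share of the nodes. We ask for which other numbers $p$ of processors this can be achieved. For $p$ not divisible by 4, and for $p$ whose odd part is prime, it can be achieved in every dimension exactly when the binary multiplication of $p$ by $1/p$ produces no carry. When such a $p$ does produce a carry, the optimum exceeds the isoperimetric bound by a constant fraction of the number of nodes in all large dimensions. For the remaining $p$, the absence of carries is still sufficient, and we give a necessary condition that is also sufficient when $p$ has enough factors of two. Finally, we present a heuristic that comes within a factor $1+O(p^{-0.3})$ of the bound for every $p$, on hypercubes with at least $p^2$ nodes.

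Keywords: load partitioning and balancing, hypercube, edge isoperimetry, tilings of the integers.

## 1 Introduction

A good assignment of work to processors gives them equal shares and keeps each one's communication low. The simplest way to certify that an assignment is optimal is to show that no processor could do better even if it were allowed to choose its share first.

Model the computation by a graph. The *external edges* of a node subset are the edges that leave it, and the *isoperimetric bound* is the least number of external edges that any subset of that size can have. Mao and Nicol [11] use this bound to show that their algorithm PAIRING is optimal for hypercubes. PAIRING halves the number of subsets in each round, so the number $p$ of processors has to be a power of two. We ask whether this restriction belongs to the algorithm or to the hypercube: for which $p$ can all the processors meet the isoperimetric bound at once?

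When $4\nmid p$, the answer is that the long multiplication $p\times(1/p)=0.111\ldots$ must have no carry in base two. The odd numbers below 128 with this property are

$$1,\ 3,\ 5,\ 7,\ 9,\ 15,\ 17,\ 21,\ 31,\ 33,\ 51,\ 63,\ 65,\ 73,\ 85,\ 127.$$

For these we attain the bound exactly in every dimension. For the other odd numbers, starting with 11, 13 and 19, it cannot be attained even asymptotically. For multiples of 4 our classification is not complete, and Section 5 says what remains open.

The closest earlier work is by Bezrukov [2]. He found the asymptotic size of the minimum total cut of a balanced partition, both for growing $p$ and for fixed $p$ of the form $2^a\pm2^b$. Our construction covers those fixed values and infinitely many others, the first being 21. We know of no earlier characterization of the values for which the bound is attained. Soloway, Triplett and Zhao [12] study partitions into three isoperimetrically optimal sets of arbitrary sizes. Gruslys [6] partitions large hypercubes into copies of a fixed set, whereas here the number of sets is fixed and their size grows.

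Section 2 states the problem, and Section 3 gives the algorithm SPLITTING. Section 4 proves the lower bound, which is the main result. Section 5 treats multiples of four, Section 6 gives a heuristic for arbitrary $p$, and Section 7 concludes.

## 2 Problem formulations

The hypercube $Q_k$ has $n=2^k$ nodes, which we identify with the $k$-bit integers. We assume $2\le p\le n$ and take logarithms to base two. Let $E(A)$ be the set of external edges of $A$, and let $\theta(s)$ be the minimum of $|E(A)|$ over $|A|=s$. An *equi-partition* is a partition into $p$ subsets of sizes $\lfloor n/p\rfloor$ or $\lceil n/p\rceil$.

HYPERCUBE PARTITION

INSTANCE: Integers $k$ and $p$.

QUESTION: What is the minimum $OPT$ of $\max_i|E(V_i)|$ over all equi-partitions $V_1,\ldots,V_p$ of $Q_k$?

Clearly

$$OPT\ \ge\ LB:=\max\{\theta(\lfloor n/p\rfloor),\ \theta(\lceil n/p\rceil)\}.$$

We also consider the *bottleneck cost* $\max_i\{w|V_i|+|E(V_i)|\}$ of [11], in which each node has weight $w$ and the sizes are unrestricted. Since $|\theta(s+1)-\theta(s)|\le k$, the function $ws+\theta(s)$ is nondecreasing when $w\ge k$. Every partition then costs at least

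$$LB_w:=w\lceil n/p\rceil+\theta(\lceil n/p\rceil).$$

A *segment* is the image of a set $[0,s)=\{0,\ldots,s-1\}$ under an automorphism of $Q_k$. We will use the following description of $[0,s)$:

$$z<s\iff z\ne s\text{ and the highest bit in which $z$ and $s$ differ is a 1-bit of }s. \tag{1}$$

The next lemma collects known results.

**Lemma 1.** *(a) (Harper [8], Bernstein [1].) A segment of size $s$ has exactly $\theta(s)$ external edges, and $\theta(s)\ge s\log(n/s)$.*

*(b) (Ellis, Keller and Lifshitz [5, Theorem 1.5].) There is an absolute constant $c_0$ such that for every $A\subseteq Q_k$, some segment $A'$ of the same size satisfies $|A\triangle A'|\le c_0\,(|E(A)|-\theta(|A|))$.*

Let $f(x)=x(\log(1/x)+3)$, with $f(0)=0$. This function is continuous and increasing on $[0,1]$.

**Lemma 2.** *An interval of $s$ consecutive nodes has at most $nf(s/n)$ external edges. Hence $|\theta(s)-\theta(s')|\le nf(|s-s'|/n)$.*

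**Proof** Let $2^h\le s<2^{h+1}$. An external edge in bit $i<h$ starts at one of the first $2^i$ or last $2^i$ nodes of the interval. These bits therefore contribute at most $2s$ edges in total. The other bits contribute at most $(k-h)s\le s(\log(n/s)+1)$. The second claim follows from $E(A\triangle B)=E(A)\triangle E(B)$. □

An equi-partition into segments is *perfect*. We also need a much weaker notion. Call $p$ *tight* if, along some sequence $k\to\infty$, there are partitions of $Q_k$ into $p$ subsets with

$$|V_i|=n/p+o(n)\quad\text{and}\quad\sum_i|E(V_i)|\le p\,\theta(\lfloor n/p\rfloor)+o(n).$$

**Lemma 3.** *(a) A perfect partition attains $LB$, minimizes the total cut among equi-partitions, and attains $LB_w$ for every $w\ge k$. If perfect partitions exist for infinitely many $k$, then $p$ is tight.*

*(b) If $p$ is not tight, there is $\varepsilon>0$ such that the following hold for all large $k$. In every equi-partition the average of $|E(V_i)|$ is at least $LB+\varepsilon n$. For $k\le w\le\varepsilon n$, every partition into $p$ subsets has bottleneck cost at least $LB_w+\varepsilon n$.*

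**Proof** Part (a) follows from Lemma 1(a). If (b) fails, one of its two assertions fails along a sequence with $\varepsilon\to0$ and $k\to\infty$. If it is the first, then $p$ is tight by definition.

Suppose it is the second. Since $\theta\le3n$, every subset has at most $n/p+1+4n/k$ nodes, so all sizes are $n/p+o(n)$. Adding the $p$ loads gives $\sum_i|E(V_i)|\le p\,\theta(\lceil n/p\rceil)+pw+p\varepsilon n$. Again $p$ is tight. □

## 3 An Algorithm

Write $p=2^mq$ with $q$ odd. For $q>1$, let

$$1/q=\sum_{t\in T}2^{-t}.$$

This expansion is purely periodic, so $T$ is the positive part of a periodic set $D\subset\mathbb Z$, which is neither empty nor all of $\mathbb Z$.

Let $M=\sum_{j\in J}2^j$ be a positive integer. The rows of the long multiplication $M\times(1/q)$ have their ones in the positions $T-j$, for $j\in J$. There is no carry exactly when these sets are pairwise disjoint. Let $C(q)$ be the set of positive multiples $M$ of $q$ for which there is no carry. We call $p$ *carry-free* if $q=1$ or $q\in C(q)$.

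Half of an even member of $C(q)$ is again a member. So if $C(q)$ is not empty, both $\min C(q)$ and $\gcd C(q)$ are odd multiples of $q$. We put $\gcd\emptyset=0$.

**Lemma 4.** *$M=\sum_{j\in J}2^j$ belongs to $C(q)$ if and only if the sets $D-j$, $j\in J$, partition $\mathbb Z$.*

**Proof** The sets $T-j\subseteq D-j$ have the same positive elements. If the $D-j$ partition $\mathbb Z$, there is no carry and every fractional digit of the product is 1. Hence $M/q$ is an integer.

Conversely, if $M\in C(q)$, then $\bigcup_j(T-j)$ is the set of ones in a nonterminating expansion of an integer. It therefore contains every positive position, each from exactly one $j$. Periodicity gives the claim. □

The carry-free numbers can be listed explicitly. For an integer $M$, let $M(x)$ be the polynomial with coefficients 0 and 1 such that $M(2)=M$. Choose $N$ with $q\mid2^N-1$ and put $d=(2^N-1)/q$. Then $d(x)=\sum_{t\in T,\,t\le N}x^{N-t}$, and Lemma 4 says that

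$$M\in C(q)\iff M(x)\,d(x)\equiv1+x+\cdots+x^{N-1}\pmod{x^N-1}. \tag{2}$$

For $M=q$ the product has degree less than $N$, so the congruence is an equality. The factorizations of $1+x+\cdots+x^{N-1}$ into two polynomials with coefficients 0 and 1 are known (Krasner and Ranulac [10], de Bruijn [3]). The factors that occur are exactly the products $\prod_i(x^{n_{2i}}-1)/(x^{n_{2i-1}}-1)$ over chains of divisors of $N$. Thus the odd carry-free numbers are

$$q=\prod_{i=1}^{r}\frac{2^{n_{2i}}-1}{2^{n_{2i-1}}-1},\qquad n_1\mid n_2\mid\cdots\mid n_{2r}. \tag{3}$$

The algorithm combines two elementary ways of splitting a segment, for which we claim no novelty: by its low bits, and by distributing the bits of its size.

**Lemma 5.** *(a) A segment of size $s$ can be partitioned into $2^j$ segments of sizes $\lfloor s/2^j\rfloor$ or $\lceil s/2^j\rceil$.*

*(b) If $Rq\in C(q)$ and $c\ge0$, a segment of size $R2^c$ can be partitioned into $Rq$ segments of sizes $\lfloor2^c/q\rfloor$ or $\lceil2^c/q\rceil$.*

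**Proof** (a) Take the residue classes of $[0,s)$ modulo $2^j$. Each is an initial interval of a subcube, possibly empty, and hence a segment.

(b) Write $Rq=\sum_{j\in J}2^j$, and put

$$s_j=\lfloor2^{c+j}/q\rfloor=\sum_{t\in T-j,\ t\le c}2^{c-t}.$$

The $s_j$ have disjoint sets of 1-bits. By Lemma 4 the discarded fractional parts add up to 1, so $\sum_js_j=R2^c-1=:b$. We may assume that the segment is $[0,b)\cup\{b\}$.

Let $Z_j$ consist of the nodes $z\ne b$ for which the highest bit where $z$ and $b$ differ is a 1-bit of $s_j$. By (1), the $Z_j$ partition $[0,b)$. Also by (1), the automorphism $z\mapsto z\oplus b\oplus s_j$, where $\oplus$ is bitwise exclusive or, maps $Z_j$ onto $[0,s_j)$. It maps $b$ to $s_j$. So both $Z_j$ and $Z_j\cup\{b\}$ are segments.

Add $b$ to any one $Z_j$, and split each $Z_j$ into $2^j$ segments by (a). The sizes are as claimed because

$$2^j\lfloor2^c/q\rfloor\le s_j<s_j+1\le2^j\lceil2^c/q\rceil.\qquad\square$$

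For carry-free $p=2^mq$ with $q=\sum_{j\in J}2^j>1$, this gives the following algorithm, which we call SPLITTING. For $q=1$ it simply assigns $z$ to processor $z\bmod2^m$.

```
for each k-bit node z do
   let t be the position of the leftmost 0 in z
      (if z has no 0, let t = k+1);
   let j be the unique element of J such that
      digit t+j of 1/q is 1;
   assign z to processor (j, z mod 2^(j+m)).
```

For instance, $21=10101_2$ and $1/21=0.\overline{000011}_2$. The nodes with $t\equiv1,2\pmod6$ are shared by sixteen processors, those with $t\equiv3,4$ by four, and the rest go to one.

**Theorem 1.** *If $p$ is carry-free, SPLITTING produces a perfect partition of $Q_k$ for every $k$ with $2^k\ge p$.*

**Proof** The algorithm applies Lemma 5(b) with $R=1$ and $c=k$ when $q>1$, and then Lemma 5(a) with $j=m$. □

By Lemma 3(a), SPLITTING minimizes the bottleneck cost for all $w\ge k$. This includes the range $w\ge k2^{k-1}$ assumed in [11].

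## 4 When is the Isoperimetric Bound Attained?

Throughout this section, until Theorem 3, let $p=2^mq$ be tight with $q>1$. We first pass to a partition of the infinite-dimensional cube. We then show that wherever several subsets meet, shifts of $D$ tile the integers. Finally we express $p$ as an average over the meeting places.

Give $\Omega=\{0,1\}^{\mathbb N}$ the product topology and the uniform product measure. A *list* is a sequence of tests "$z_{v_t}=b_t$?", for $t=1,2,\ldots$, on distinct coordinates. Test $t$ is *accepting* if digit $t$ of $1/p$ is 1, that is, if $t\in T+m$. Otherwise it is *rejecting*. A list divides $\Omega$ into three sets:

- the open set $A$ of points whose first failed test is accepting;
- the open set $B$ of points whose first failed test is rejecting;
- the null set $K$ of points that pass every test.

**Lemma 6.** *There are $p$ lists such that almost every point of $\Omega$ lies in exactly one of $A_1,\ldots,A_p$.*

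**Proof** Take partitions as in the definition of tightness. By Lemma 2, $\theta(|V_i|)=\theta(\lfloor n/p\rfloor)+o(n)$. The nonnegative numbers $|E(V_i)|-\theta(|V_i|)$ therefore have sum $o(n)$. By Lemma 1(b), each $V_i$ differs in $o(n)$ nodes from a segment, whose size we may adjust to $\lfloor n/p\rfloor$.

The bits of $\lfloor n/p\rfloor$ are the first $k$ digits of $1/p$. By (1), the $i$th segment is thus the set accepted by a finite list of $k$ tests $(v_{i,t},b_{i,t})$.

Rename the coordinates in order of first appearance, reading the first tests of all lists, then the second tests, and so on. Then $v_{i,t}\le pt$. By a diagonal argument, we may pass to a subsequence on which each test is eventually constant. This defines $p$ infinite lists.

Fix $t$. The first $t$ tests of the lists decide membership in all $p$ sets, except on a fraction at most $p2^{-t}$ of the points. In $Q_k$ only $o(n)$ nodes fail to lie in exactly one segment. So the points of $\Omega$ that do not lie in exactly one $A_i$ have measure at most $p2^{-t}$, for every $t$. □

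Nonempty open sets have positive measure, which gives three facts.

- **(F1)** The sets $A_i$ are pairwise disjoint.
- **(F2)** $K_i$ lies in the closure of $A_i$, since we can flip the coordinate of an arbitrarily late accepting test. Hence $K_i$ meets no $A_j$.
- **(F3)** The open set $\bigcap_iB_i$ is empty. Hence a point that lies in no $K_i$ lies in exactly one $A_i$.

Let $S_i$ be the set of coordinates tested by list $i$.

**Lemma 7.** *Let $z\in\Omega$, and suppose that $F=\{i:z\in K_i\}$ is not empty. Then the sets $S_i$, $i\in F$, agree outside a finite set. If $U$ is any finite set outside which they agree, then the sets $D-|S_i\cap U|$, $i\in F$, partition $\mathbb Z$.*

**Proof** For any such $U$ we have $|S_i\cap U|-|S_j\cap U|=|S_i\setminus S_j|-|S_j\setminus S_i|$. So it is enough to find one $U$ for which both claims hold.

By (F2), $z\in B_h$ for all $h\notin F$. Choose a finite $U$ such that

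$$\Omega_U=\{y:\ y\text{ agrees with $z$ on }U\}$$

is contained in $B_h$ for all $h\notin F$.

*The lists in $F$ test the same coordinates outside $U$.* Let $i\in F$ and $v\in S_i\setminus U$, and suppose that $F'=\{j\in F:v\notin S_j\}$ is not empty. Let $y$ be $z$ with coordinate $v$ flipped.

Then $y\in K_h$ exactly for $h\in F'$. By (F2), $y\in B_h$ for all $h\notin F'$. So the sets $A_j$, $j\in F'$, cover almost all of some neighborhood of $y$. These sets do not depend on coordinate $v$, so they also cover almost all of a neighborhood of $z$. But by (F2) that neighborhood meets $A_i$ in a nonempty open set. Since $i\notin F'$, this contradicts (F1).

*The accepting positions interlock.* For $i\in F$, delete from list $i$ its tests on $U$, which all points of $\Omega_U$ pass. The remaining tests keep their types. Let $T_i$ be the set of positions of the accepting tests in the shortened list. We claim that the sets $T_i$, $i\in F$, partition the positive integers.

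Flip all coordinates of $z$ outside $U$. The resulting point lies in $\Omega_U$ and fails the first test of every shortened list. By (F3), there is exactly one $j\in F$ with $1\in T_j$. Let $v$ be the coordinate of the first test of this list. Every $y\in\Omega_U$ with $y_v\ne z_v$ belongs to $A_j$.

Now let $i\in F$ with $i\ne j$. The shortened list $i$ also tests $v$. Suppose that it has an accepting test, on a coordinate $v'$, no later than its test on $v$. Flipping the coordinates in $\{v,v'\}$ in $z$ then gives a point of $A_i\cap A_j$, which is impossible. So the test on $v$ is one of the rejecting tests that precede all accepting tests of list $i$.

Consequently, adding $v$ to $U$ replaces $T_i$ by $T_i-1$ for $i\ne j$, and replaces $T_j$ by $(T_j-1)\setminus\{0\}$. The enlarged $U$ still has the properties used above. Repeating the argument shows that each of $2,3,\ldots$ lies in exactly one of the original sets $T_i$. This proves the claim.

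For large $t$, we have $t\in T_i$ if and only if $t+|S_i\cap U|-m\in D$. Since $D$ is periodic, the lemma follows. □

**Theorem 2.** *If $p=2^mq$ is tight, with $q>1$ odd, then $\gcd C(q)=q$ and $\min C(q)\le p$.*

**Proof** The sets $K_i$ and $K_j$ are disjoint exactly when lists $i$ and $j$ *conflict*, that is, test some coordinate for opposite values. If they do not conflict, then $S_i\triangle S_j$ is finite by Lemma 7. Choose a finite set $U$ that contains a conflicting coordinate for each conflicting pair, and contains $S_i\triangle S_j$ for each other pair.

Put $a_i=|S_i\cap U|$. For $u\in\{0,1\}^U$, let $F(u)$ be the set of $i$ such that $u$ passes all tests of list $i$ on $U$. Define

$$M(u)=\sum_{i\in F(u)}2^{a_i}.$$

No two lists in $F(u)$ conflict, so $u$ extends to a point $z$ with $\{i:z\in K_i\}=F(u)$. If $F(u)\ne\emptyset$, Lemma 7 shows that the sets $D-a_i$, $i\in F(u)$, partition $\mathbb Z$. In particular these $a_i$ are distinct, and $M(u)\in C(q)$ by Lemma 4.

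For uniformly random $u$, the event $i\in F(u)$ has probability $2^{-a_i}$. Therefore

$$p=2^{-|U|}\sum_uM(u). \tag{4}$$

It follows that $C(q)$ is not empty and that $\gcd C(q)$ divides $2^{|U|}p$. Being an odd multiple of $q$, it equals $q$.

Let $a=\min_ia_i$. With probability at least $2^{-a}$ the set $F(u)$ is not empty, and then $M(u)/2^a\in C(q)$. So (4) gives $p\ge\min C(q)$. □

**Theorem 3.** *Suppose that $4\nmid p$. Then $p$ is tight if and only if it is carry-free. If it is carry-free, $OPT=LB$ whenever $2^k\ge p$. If it is not, there is $\varepsilon>0$, depending on $p$, such that $OPT\ge LB+\varepsilon2^k$ for all large $k$.*

**Proof** Suppose that $p$ is tight and $q>1$. By Theorem 2, $\min C(q)$ is an odd multiple of $q$ that is at most $p\le2q$. Hence $q\in C(q)$. The rest follows from Theorem 1 and Lemma 3. □

By Lemma 3, the same alternative holds for the total cut, and for the bottleneck cost when $k\le w\le\varepsilon2^k$. We do not claim the gap in bottleneck cost for larger $w$, where the subsets of size $\lfloor n/p\rfloor$ eventually cease to affect the maximum.

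## 5 Multiples of Four

In this section we show that the gcd condition of Theorem 2 is the only obstruction that survives repeated doubling of $p$. We use the following result in the manner of Gruslys [6], where it is stated as Theorem 8.

**Lemma 8** (Gruslys, Leader and Tomon [7]). *Let $\mathcal F$ be a family of subsets of a finite set $S$, and let $r\ge1$. Suppose that one multiset of members of $\mathcal F$ covers every element exactly $r$ times, and another covers every element a number of times congruent to 1 modulo $r$. Then some power $S^t$ can be partitioned into sets each of which, up to a permutation of the factors, has the form $X\times\{y\}$ with $X\in\mathcal F$ and $y\in S^{t-1}$.*

**Theorem 4.** *For odd $q>1$ the following are equivalent.*

1. *$2^mq$ is tight for some $m$.*
2. *$\gcd C(q)=q$.*
3. *For all large $m$, every hypercube with at least $2^mq$ nodes has a perfect partition into $2^mq$ subsets.*

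**Proof** Theorem 2 shows that 1 implies 2, and Lemma 3(a) shows that 3 implies 1.

Assume 2, and choose $R_1q,\ldots,R_hq\in C(q)$ with $\gcd(R_1,\ldots,R_h)=1$. Let $S$ be a hypercube with at least $\max_iR_i$ nodes, and let $\mathcal F$ consist of its segments of sizes $R_1,\ldots,R_h$. The translates $[0,R_i)\oplus y$, for $y\in S$, cover every node exactly $R_i$ times. Some nonnegative integer combination of the $R_i$ is congruent to 1 modulo $R_1$. So Lemma 8 applies with $r=R_1$, and partitions some $Q_{m_0}$ into segments with sizes among the $R_i$.

Multiplying by $Q_c$ gives a partition of $Q_{m_0+c}$ into segments of sizes $R_i2^c$. Lemma 5(b) refines it to a perfect partition into $2^{m_0}q$ subsets. Lemma 5(a) then handles every $m\ge m_0$. □

For example, $1/11=0.\overline{0001011101}_2$. The corresponding set $D$ tiles $\mathbb Z$ only with two shifts that differ by 5 modulo 10. Hence $\gcd C(11)=2^5+1=33$, and no number $11\cdot2^m$ is tight.

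The next proof uses the standard cyclotomic description of tilings, as in Coven and Meyerowitz [4]. Let $\Phi_e$ denote the $e$th cyclotomic polynomial.

**Theorem 5.** *(a) If the odd part $q$ of $p$ is prime, then $p$ is tight if and only if it is carry-free, and this happens if and only if $q=1+2^b+\cdots+2^{(r-1)b}$ for some $b\ge1$ and $r\ge2$.*

*(b) The number of tight $p\le X$ is $X^{o(1)}$.*

**Proof** Let $p$ be tight with $q>1$, so that $\gcd C(q)=q$. In the notation of (2), let $\Psi$ be the product of those $\Phi_e$ with $e\mid N$ and $e>1$ that do not divide $d(x)$.

By (2), $\Psi$ divides $M(x)$ in $\mathbb Z[x]$ for every $M\in C(q)$, so $\Psi(2)\mid q$. On the other hand, $1+x+\cdots+x^{N-1}$ divides $\Psi(x)d(x)$. At $x=2$ this gives $q\mid\Psi(2)$, and at $x=1$ it gives $\Psi(1)\ge N/d(1)>1$. Thus

$$q=\Psi(2)\quad\text{and}\quad\Psi(1)>1.$$

(a) We have $\Phi_e(2)>1$ for $e>1$, so if $q$ is prime then $\Psi$ is a single $\Phi_e$. Since $\Phi_e(1)>1$, the index $e$ is a power of a prime $r$. Hence $q$ has the stated form with $b=e/r$. Numbers of that form are carry-free by (3), and carry-free numbers are tight.

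(b) By Möbius inversion,

$$\Phi_e(2)\ge2^{\varphi(e)}\prod_{i\ge1}(1-2^{-i})>2^{\varphi(e)-2},$$

and $\varphi(e)\ge\sqrt{e/2}$. So $\prod_{e>1}(1+\Phi_e(2)^{-\sigma})$ converges for every $\sigma>0$. Each possible $q$ is a product of values $\Phi_e(2)$ with distinct indices, so the number of possible $q\le X$ is at most $X^\sigma$ times this constant. There are at most $1+\log X$ choices of $m$. □

Thus the Mersenne primes, the Fermat primes and 73 are tight, while almost all integers are not. We know of no $q$ for which $\gcd C(q)=q$ but $q\notin C(q)$, and we have not proved that there is none. By Theorems 2 and 4, Theorem 3 extends to all $p$ exactly if there is none.

## 6 A Heuristic for Arbitrary p

Although the gap is positive for most $p$, it is small when $p$ is large. Cutting $[0,n)$ into consecutive intervals gives a ratio $1+O(1/\log p)$, by Lemmas 1(a) and 2. We now obtain an error that is polynomially small in $p$. The idea of spending subcubes according to binary digits is borrowed from random sampling with fair coins [9].

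A *block* of dimension $a$ is an interval of $2^a$ nodes starting at a multiple of $2^a$. It is a subcube. For $p\ge128$ and $n\ge p^2$, put

$$\delta=p^{-0.3},\qquad s=\lfloor(1-\delta)n/p\rfloor,\qquad 2^{h-1}<s\le2^h.$$

Then $\delta\le1/4$ and $s\ge n/(2p)$. The heuristic RECYCLING is defined as follows.

```
start with the single block [0, n);
while there is a block of dimension a >= h do
   remove its first s*2^(a-h) nodes and split them
      into segments of size s, as in Lemma 5(a);
   replace the rest of the block by blocks of
      distinct dimensions;
give one segment of size s to each processor;
line up the unused segments and the remaining blocks,
   each in its natural order;
deal out consecutive runs of this line to complete
   an equi-partition.
```

The natural order of a segment is the one inherited from $0,1,2,\ldots$. For $p<128$, RECYCLING uses consecutive intervals.

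**Theorem 6.** *For all $p\ge2$ and $2^k\ge p^2$, RECYCLING produces an equi-partition with*

$$\max_i|E(V_i)|\le\left(1+O(p^{-0.3})\right)LB,$$

*where the implied constant is absolute.*

**Proof** By Lemma 1(a), $LB\ge n\log p/(2p)$. For $p<128$ the claim follows from Lemma 2. For $p\ge128$, it suffices to bound the excess over $LB$ by $O(\Delta)$, where $\Delta=\delta n\log p/p$.

We first show that the loop produces at least $p$ segments. Let $\lambda(a)$ be the fraction of a block of dimension $a$ that is still in blocks when the loop ends. Let $\rho=(1+\sqrt5)/4$, so that $\sum_{j\ge2}(2\rho)^{-j}=1$ and $\rho<2^{-0.3}$. We claim that $\lambda(a)\le\rho^{a-h+1}$.

This is clear for $a<h$. For $a\ge h$, more than half of the block is removed, so the new blocks have distinct dimensions that are at most $a-2$. By induction,

$$\lambda(a)\le\sum_{j\ge2}2^{-j}\rho^{a-j-h+1}=\rho^{a-h+1}.$$

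Since $2^{k-h+1}>n/s\ge p$, we get $\lambda(k)\le\delta$. The number of segments is therefore at least $(1-\delta)n/s\ge p$.

Each processor receives a segment of size $s$ and a run of at most $\delta n/p+2\le3\delta n/p$ further nodes. By Lemma 2, the segment has at most $LB+nf(3\delta/p)=LB+O(\Delta)$ external edges. The run consists of whole pieces of the line and at most two fragments of pieces. We bound their contributions separately.

- Each fragment is an automorphic image of an interval, so it has at most $nf(3\delta/p)=O(\Delta)$ external edges.
- A whole piece with at least $n/p^3$ nodes has at most $3\log p+3$ external edges per node, by Lemma 2. Such pieces contribute $O(\Delta)$ in total.
- All smaller pieces are blocks. Each iteration produces at least one segment, so there are at most $n/s\le2p$ iterations, and each creates at most one block of each dimension. These blocks together have at most $2p\sum_{i>3\log p}i2^{-i}n=O(n\log p/p^2)$ external edges, which is $O(\Delta)$. □

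## 7 Conclusion

We determined when all $p$ processors can meet the isoperimetric bound on large hypercubes, provided that $4\nmid p$ or that the odd part of $p$ is prime. The condition is that $p\times(1/p)$ has no carry, and under this condition SPLITTING is exactly optimal in every dimension. For every $p$, RECYCLING comes within a factor $1+O(p^{-0.3})$ of the bound once $2^k\ge p^2$.

Two questions remain. The first is whether $\gcd C(q)=q$ implies $q\in C(q)$, which would complete the classification. The second is the size of the gap. Our proof uses compactness and gives no value for $\varepsilon$, even for $p=11$.
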